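\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{{\sf E}}
\newcommand{\Pb}{{\sf P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\mis}{{\rm mis}}
\newcommand{\avg}{{\rm avg}}
\newcommand{\LS}{{\sf LS}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cV}{{\cal V}}
\newcommand{\ii}{{\rm i}}
\allowdisplaybreaks

\begin{document}

\title{Measuring the Misspecification of Time-Varying Multi-layer Network Vector Autoregressions:\\ An Exact Minimax Staircase}
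\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model averaging theory for multi-layer network vector autoregressions (VARs) depends on an unobserved number, the excess forecast risk $\xi$ of the best combination of candidate models. In this paper, we determine how accurately $\xi$ can be learned when the number of nodes $N$ far exceeds the sample length $T$ and the omitted spillovers need not be sparse or of low rank. We consider stable, mean-zero, first-order VARs with H\"older time-varying coefficients and unknown error covariance. The covariance eigenvalues lie in a known interval $[1,\kappa]$, the number of observed layers is bounded, and $\log N$ is smaller than a specified power of $T$. We locate an infinite sequence of thresholds and prove that, between the $k$-th and the next, the minimax relative error is exactly $1/{\cal T}_k((\kappa+1)/(\kappa-1))$, where ${\cal T}_k$ is the Chebyshev polynomial. For example, if $\xi$ is averaged over all nodes and exceeds a sufficiently small constant, the $k$-th step is $N^{(k-1)/(k+1)}\ll T\ll N^{k/(k+2)}$. We also find the detection threshold, which for the whole network does not depend on $N$, and show that uniformly consistent estimation is possible if and only if $T\geq N^{1-o(1)}$. These last two results also hold when the errors are known to be independent across nodes.
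\end{abstract}

\section{Introduction}\label{sec1}

An unrestricted vector autoregression (VAR) for $N$ series has $N^2$ coefficients per lag, which cannot be estimated from a short panel. The network VAR of \citet{Z17} replaces them by a few coefficients attached to an observed adjacency matrix. Its forecasts are therefore only as good as the network supplied by the researcher. \citet{YSM23} and \citet{PRP25} describe how a wrong network distorts estimation and forecasting. \citet{PRS25} recover the links from panel data, using sparsity when the panel is short.

Model averaging offers partial protection against a wrong choice. Following \citet{H07} and \citet{S21}, \citet{LSW26} combine candidate VARs built on different network layers, with time-varying coefficients and weights. Their theory has two branches. Asymptotic optimality requires the excess risk $\xi$ of the best combination to be large enough, as is usual in this literature \citep[e.g.,][]{WZZ10}. Selection consistency and the asymptotic validity of their prediction intervals require a correctly specified candidate, in which case $\xi=0$. A user would like to know which branch applies, and how much forecast accuracy is lost through channels for which no network data exist. Comparing the candidates with each other cannot answer this, because the benchmark is the unrestricted VAR.

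The closest earlier results concern the explained variance in a linear regression with independent observations. It can be estimated from far fewer observations than regressors if the design covariance is known \citep{D14}, and the detection problem is treated by \citet{ITV10}. For an unknown covariance, \citet{VG18} show that consistent estimation is impossible when the dimension exceeds a power of the sample size larger than one. \citet{KV18} approximate the inverse covariance by a polynomial. In dimension $p$, they obtain an error that decreases geometrically in $k$ from about $p^{1-1/k}$ observations, and they also give lower bounds. To our knowledge the exact limiting error is not known even in that setting. For time series, sums of squared autocovariances are used to test for high-dimensional white noise \citep{LLYY19}, but they do not measure the forecast risk at stake.

In this paper, we find the exact minimax relative error for estimating $\xi$ at the forecast date. The process is a stable, mean-zero, first-order VAR with H\"older coefficients and covariance eigenvalues in $[1,\kappa]$. Its error covariance is unknown and may be non-diagonal. The observed layers are arbitrary, though bounded in number, and the risk may be averaged over any set of nodes. As the sample grows, the error falls along a staircase: it stays constant over polynomial ranges of $T$ and drops at explicit thresholds (Theorem \ref{thm:main}). On the first step, misspecification is detectable but $\xi$ is known only up to a factor $\kappa$. The case of one node and constant coefficients gives the exact answer for Gaussian regression (Corollary \ref{cor:reg}).

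Two further results hold both in this class and under cross-sectionally independent errors, as in \citet{LSW26}. For the whole network and H\"older exponent $s\leq1$, the detection threshold is $\xi\asymp T^{-2s/(2s+1)}$ for any diverging $N$ with $\log N=o(T^{2s/(2s+1)})$ (Theorem \ref{thm:test}). In contrast, uniformly consistent estimation is possible exactly when $T\geq N^{1-o(1)}$ (Theorem \ref{thm:cons}).

Our estimator adapts the polynomial device of \citet{KV18} to dependent, drifting data by using two window lengths. The lower bounds use moment matching \citep{LNS99,CL11}. The main new tool is Lemma \ref{lem:tv}, which bounds the total variation distance between moment-matched models by exactly the order of the first unmatched moment statistic. Related sequences of thresholds occur in spectrum estimation \citep{KV17} and in approximations to the Wishart law \citep{CW19}.

Section \ref{sec2} defines the model and the estimator. Section \ref{sec3} states the minimax theory, Section \ref{sec4} treats testing and independent errors, and Section \ref{sec5} concludes. The proofs are in Appendix \ref{app}. We write $\|\cdot\|$ and $\|\cdot\|_{\sf F}$ for the operator and Frobenius norms, and $a\ll b$ for $a/b\to0$.

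\section{Model and methodology}\label{sec2}

This section defines the excess risk of the best model average and constructs its estimator.

\subsection{Network VAR with missing layers}

We observe $Y_1,\ldots,Y_T\in\mathbb R^N$ from
\begin{equation}\label{eq:model}
Y_t=A_tY_{t-1}+\Sigma_t^{1/2}u_t,\qquad A_t=\sum_{j=1}^K\beta_{tj}W^{(j)}+A_t^\dagger,\qquad t\leq T+1 .
\end{equation}
The layers $W^{(1)},\ldots,W^{(K)}$ are observed non-random matrices, such as row-normalized adjacency matrices. One of them may be the identity, which gives the momentum effect. The unobserved matrix $A_t^\dagger$ collects all the omitted channels, and our assumptions concern only the sum $A_t$. Model \eqref{eq:model} has one lag and no nodal covariates.

Fix a target set of $q$ nodes, $1\leq q\leq N$, and let the $q\times N$ matrix $J$ select them. Put $\Gamma_t=\E[Y_tY_t^\top]$, $\Gamma=\Gamma_T$ and $A=JA_{T+1}$. For $q\times N$ matrices, define
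\[
|B|^2=q^{-1}\tr(BB^\top),\qquad |B|_\Gamma^2=q^{-1}\tr(B\Gamma B^\top).
\]
For a non-random $B$, the forecast $BY_T$ of $JY_{T+1}$ has excess mean squared error $|A-B|_\Gamma^2$ per node.

Let $\cV$ be the span of $JW^{(1)},\ldots,JW^{(K)}$. Candidate model $m$, $1\leq m\leq M$, uses a subset of the layers and so corresponds to a subspace $\cV_m\subset\cV$. Its pseudo-true coefficient $B_m$ minimizes $|A-B|_\Gamma$ over $\cV_m$. With ${\cal W}$ denoting the unit simplex in $\mathbb R^M$, our target is
\begin{equation}\label{eq:xi}
\xi=\min_{{\bf w}\in{\cal W}}\Big|A-\sum_{m=1}^Mw^mB_m\Big|_\Gamma^2 .
\end{equation}
This is the per-node counterpart of $\xi^*_{T+1}$ in \citet{LSW26}. If $A_\cV$ minimizes $|A-B|_\Gamma$ over $\cV$, then orthogonality gives
\[
\xi=\xi_\mis+\xi_\avg,\qquad \xi_\mis=|A-A_\cV|_\Gamma^2,\qquad \xi_\avg=\min_{{\bf w}\in{\cal W}}\Big|A_\cV-\sum_mw^mB_m\Big|_\Gamma^2 .
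\]
The first term is the cost of the missing layers. The second is the cost of averaging submodels, and it vanishes when the model with all $K$ layers is a candidate.

\subsection{Two-window polynomial estimation}

For any $B$, the matrix $C=(A-B)\Gamma$ is the covariance between the forecast error and the lagged data, and $|A-B|_\Gamma^2=q^{-1}\tr(C\Gamma^{-1}C^\top)$. When $N>T$ the sample covariance is singular, so we replace $\Gamma^{-1}$ by a polynomial. Suppose that the eigenvalues of $\Gamma$ lie in $[1,\kappa]$, and let ${\cal T}_k(\cos\theta)=\cos k\theta$. For $k\geq1$, define $e_k$ and $p(x)=\sum_{j=0}^{k-1}p_jx^j$ by
\begin{equation}\label{eq:cheb}
e_k=\frac{1}{{\cal T}_k\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad 1-xp(x)=e_k\,{\cal T}_k\Big(\frac{\kappa+1-2x}{\kappa-1}\Big).
\end{equation}
Then $|1-xp(x)|\leq e_k$ on $[1,\kappa]$.

Choose integers $n\leq\bar n\leq T/(2k+4)$. Going backwards from date $T$, form blocks of consecutive dates ${\cal I}_0,\ldots,{\cal I}_{k+1}$, separated by gaps of $n$ dates. Block $j$ has length $n_j=n$ for $j\leq2$ and $n_j=\bar n$ for $j\geq3$. Let
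\[
\wh\Gamma_j=\frac1{n_j}\sum_{t\in{\cal I}_j}Y_{t-1}Y_{t-1}^\top,\qquad \wh\Omega_j=\frac1{n_j}\sum_{t\in{\cal I}_j}JY_tY_{t-1}^\top,
\]
and let $\LS_j(B)=q^{-1}\tr(B\wh\Gamma_jB^\top-2\wh\Omega_jB^\top)$ be the least squares criterion on block $j$.

\medskip\noindent{\bf Step 1.} Let $\wh A$ and $\wh B_m$ minimize $\LS_0$ over $\cV$ and $\cV_m$, respectively, and set
\[
\wh\xi_\avg=\min_{{\bf w}\in{\cal W}}\LS_0\Big(\sum_mw^m\wh B_m\Big)-\LS_0(\wh A).
\]

\noindent{\bf Step 2.} Obtain $\wt A$ from $\wh A$ by capping its singular values at $\sqrt\kappa$. Put $\wh C_j=\wh\Omega_j-\wt A\wh\Gamma_j$ for $j=1,2$.

\medskip\noindent{\bf Step 3.} Report $\wh\xi_k=\wh\xi_\avg+\wh\xi_\mis$, where, with an empty product equal to the identity,
\begin{equation}\label{eq:est}
\wh\xi_\mis=\LS_1(\wh A)-\LS_1(\wt A)+\frac1q\sum_{j=0}^{k-1}p_j\tr\big(\wh C_1\wh\Gamma_3\cdots\wh\Gamma_{j+2}\wh C_2^\top\big).
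\end{equation}

The short window keeps the drift in $C$ below $\xi^{1/2}$. The drift in $\Gamma$ only has to vanish, which permits the long window. The cap in Step 2 removes the need for any condition on the observed layers.

\section{Asymptotic theory}\label{sec3}

Section \ref{sec3.1} bounds the error of $\wh\xi_k$, and Section \ref{sec3.2} shows that its leading constant cannot be improved. All limits are taken as $T\to\infty$. The size $N$, the target set, the layers and the candidates may depend on $T$.

\subsection{Error bound}\label{sec3.1}

Fix $c_0\geq3$, $\rho\in(0,1)$, $\kappa>1$ and $s\in(0,1]$. The number $L\in[0,c_0]$ may depend on $T$.

\begin{assumption}\label{ass:1}
(i) The entries of the $u_t$ are independent over nodes and dates, with mean zero, variance one and fourth moment at most $c_0$.

(ii) $\|A_tA_{t-1}\cdots A_{t-j+1}\|\leq c_0\rho^j$ for $t\leq T+1$ and $j\geq1$, and $Y_t$ is the causal solution of \eqref{eq:model}.

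(iii) $I\preceq\Gamma_t\preceq\kappa I$ for $t\leq T+1$.

(iv) $\|A_t-A_{t'}\|+\|\Sigma_t-\Sigma_{t'}\|\leq L(|t-t'|/T)^s$ for $t,t'\leq T+1$.
\end{assumption}

Let $\cP$ be the class of processes satisfying Assumption \ref{ass:1}, and let $\cP(\delta)$ be its subclass with $\xi\geq\delta$.

\begin{remark}
The choice $s=1$ gives Lipschitz coefficients, and $L=0$ gives constant ones. The lower bound in (iii) fixes the scale. The upper bound allows weak cross-sectional correlation, but it excludes pervasive factors and dominant hubs in the true dynamics.
\end{remark}

\begin{proposition}\label{prop:up}
Fix $k\geq1$, and put
\[
\eta=L(n/T)^s+K/\sqrt n,\qquad \zeta=n^{-1}(N/q)^{1/2}(1+N/\bar n)^{(k-1)/2}.
\]
If $n\to\infty$, $\log N=o(n)$ and $\eta\to0$, then, uniformly over $\cP$,
\[
|\wh\xi_k-\xi|\leq e_k\,\xi_\mis+O_P\big(L(\bar n/T)^s\xi+\eta\,\xi^{1/2}+\eta^2+\zeta\big).
\]
\end{proposition}

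The bound does not involve the number of candidates, and only the missing-layer part of $\xi$ carries the factor $e_k$.

\subsection{Exact minimax relative error}\label{sec3.2}

\begin{assumption}\label{ass:2}
$N\to\infty$, $\log N=o(T^{2s/(2s+1)})$, and $K$ is bounded.
\end{assumption}

For a sequence $\delta=\delta_T>0$, define the effective window, the signal strength and the aspect ratio by
\begin{equation}\label{eq:S}
n_*=T\min\big\{1,(\delta^{1/2}/L)^{1/s}\big\},\qquad S=\delta\,n_*(q/N)^{1/2},\qquad r=1+N/T,
\end{equation}
with $n_*=T$ if $L=0$. The \emph{minimax relative error} is the infimum of all $\epsilon>0$ for which some sequence of estimators $\wt\xi$ satisfies $\sup_{\cP(\delta)}\Pb(|\wt\xi/\xi-1|>\epsilon)\to0$. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:2} hold and fix $k\geq1$. There is $\delta_0=\delta_0(k,\kappa,\rho)>0$ such that the following statements hold for $0<\delta\leq\delta_0$ and every fixed $\epsilon\in(0,e_k)$.

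(i) If $S\gg r^{(k-1)/2}$, then, for suitable non-random $n$ and $\bar n$,
\[
\sup_{\cP(\delta)}\Pb\big(|\wh\xi_k/\xi-1|>e_k+\epsilon\big)\to0 .
\]

(ii) If $T\ll N$ and $S\ll r^{k/2}$, then
\[
\liminf_{T\to\infty}\ \inf_{\wt\xi}\ \sup_{\cP(\delta)}\Pb\big(|\wt\xi/\xi-1|>e_k-\epsilon\big)\geq\frac12 .
\]

In particular, the minimax relative error equals $e_k$ whenever $r^{(k-1)/2}\ll S\ll r^{k/2}$.
\end{theorem}

\begin{remark}\label{rem:steps}
Take $q=N$ and a fixed $\delta\leq\delta_0$, so that $S\asymp T$. The $k$-th step is then
\[
N^{(k-1)/(k+1)}\ll T\ll N^{k/(k+2)},
\]
with thresholds $N^{1/3},N^{1/2},N^{3/5},\ldots$. For $\kappa=4$, the first three errors are $3/5$, $9/41$ and $27/365$. Within a step, more data do not reduce the limiting worst-case error. On step $k$, $\xi$ can be confined to an interval whose endpoints have a ratio arbitrarily close to $(1+e_k)/(1-e_k)$, and no smaller ratio is possible. This ratio is $\kappa$ for $k=1$.
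\end{remark}

\begin{remark}
The lower bound holds for every choice of observed layers and candidates, and it uses only Gaussian processes. The proof also allows $K$ to diverge, provided that $K^2\ll\delta n_*$ in (i) and $K\ll N$ in (ii). The estimator uses $\kappa$, and its windows depend on $(\delta,L,s)$.
\end{remark}

Theorem \ref{thm:main} also determines the limiting error in the Gaussian version of the regression problem of \citet{VG18} and \citet{KV18}.

\begin{corollary}\label{cor:reg}
Observe $T$ independent copies of a centered Gaussian vector $(x,z)\in\mathbb R^p\times\mathbb R$, where $\Var(z)=1$ and the unknown covariance of $x$ has eigenvalues in $[1,\kappa]$. Fix $k\geq1$ and a sufficiently small $\delta>0$. If $p^{k/(k+1)}\ll T\ll p^{(k+1)/(k+2)}$, then the minimax relative error for $\xi=\Var(\E[z\mid x])$ over $\xi\geq\delta$ is $e_k$.
\end{corollary}

\section{Specification testing and independent errors}\label{sec4}

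The least favorable processes in Theorem \ref{thm:main} have correlated errors. We now ask whether independence across nodes makes the problem easier. Let $\cP_0\subset\cP$ consist of the Gaussian processes with diagonal $\Sigma_t$, and put $\cP_0(\delta)=\cP_0\cap\cP(\delta)$. We first test $\xi=0$ against $\xi\geq\delta$. When the model with all the layers is a candidate, this is a test for a missing layer.

\begin{theorem}\label{thm:test}
Let Assumption \ref{ass:2} hold and $0<\delta\leq\delta_0$, where $\delta_0=\delta_0(\kappa,\rho)$ is small enough.

(i) If $S\to\infty$, then, for suitable $n$, the test that rejects when $\wh\xi_1>(1-e_1)\delta/2$ has both error probabilities tending to zero uniformly over $\cP$.

(ii) If $S\to0$, then for every test the sum of the two worst-case error probabilities over $\cP_0$ is at least $1-o(1)$.

(iii) If $T\ll N$, then every estimator $\check A$ of $A$ satisfies
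\[
\sup_{\cP_0(\delta)}\Pb\big(|A-\check A|_\Gamma^2\geq(1-\epsilon)\xi\big)\to1\quad\text{for each }\epsilon>0.
\]
\end{theorem}

\begin{remark}
For fixed $L>0$, the threshold $S\asymp1$ is $\delta\asymp T^{-2s/(2s+1)}$ for the whole network, and $\delta\asymp(\sqrt N/T)^{2s/(2s+1)}$ for one node when $T\gg\sqrt N$. Pooling over nodes thus cancels the cost of searching $N^2$ omitted links. Part (iii) records the familiar fact that, in the worst case, a short panel cannot remove any fixed fraction of the loss that it detects.
\end{remark}

Independent errors tie $\Gamma$ to the transition matrix, so lagged variables carry extra information about $\Gamma^{-1}$. The next theorem shows that this information does not change the sample size needed for consistency.

\begin{theorem}\label{thm:cons}
Under Assumption \ref{ass:2}, the following statements are equivalent.

(a) Some estimator satisfies $\wt\xi-\xi=o_P(1)$ uniformly over $\cP$.

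(b) Some estimator satisfies $\wt\xi-\xi=o_P(1)$ uniformly over the stationary processes in $\cP_0$.

(c) $\limsup_{T\to\infty}\log N/\log T\leq1$.
\end{theorem}

\section{Conclusion}\label{sec5}

We have studied the excess risk of the best model average in first-order network VARs with a bounded covariance spectrum. For the whole network, it can be detected at a rate free of $N$, whereas uniformly consistent estimation needs $T\geq N^{1-o(1)}$. In between, when the error covariance is unrestricted, the minimax relative error follows an explicit Chebyshev staircase. We have not determined the error at the thresholds $S\asymp r^{k/2}$ themselves, or the exact constants under independent errors. The lower bounds use dense omitted layers with weights of both signs, so they do not preclude better accuracy when the omitted network is known to be sparse.

\appendix
\section{Proofs of theorems}\label{app}

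Throughout, $C$ denotes constants that depend only on $(c_0,\rho,\kappa,s,k)$. Let $E_1,\ldots,E_{K'}$, $K'\leq K$, be a basis of $\cV$ that is orthonormal for $|\cdot|$, so that $\|E_a\|_{\sf F}^2=q$. Put
\[
Q_{ab}=q^{-1}\tr(E_a\Gamma E_b^\top),\qquad v_a=q^{-1}\tr(A\Gamma E_a^\top).
\]
Then $I\preceq Q\preceq\kappa I$, and $A_\cV$ has coordinates $Q^{-1}v$. Since $A_{T+1}\Gamma A_{T+1}^\top\preceq\Gamma_{T+1}$, we have $AA^\top\preceq A\Gamma A^\top\preceq\kappa I$. It follows that $\|v\|\leq C$ and
\begin{equation}\label{eq:sand}
|A|_\Gamma^2-\|v\|^2\leq\xi_\mis\leq\xi\leq|A|_\Gamma^2\leq\kappa .
\end{equation}

\subsection{The upper bound}

For a block with first date $t_1$, define $Y_t^\circ$ by running \eqref{eq:model} from the value zero at date $t_1-n-1$. Different blocks then use disjoint sets of innovations. We call the moments computed from $Y^\circ$ \emph{decoupled}; they are independent across blocks. By Assumption \ref{ass:1}(ii), for $t\geq t_1-1$,
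\begin{equation}\label{eq:dec}
\big\|\E[(Y_t-Y_t^\circ)(Y_t-Y_t^\circ)^\top]\big\|=\big\|\Gamma_t-\E[Y_t^\circ Y_t^{\circ\top}]\big\|\leq C\rho^{2n}.
\end{equation}

\begin{lemma}\label{lem:mom}
For both the original and the decoupled moments, and every non-random $U$ of the appropriate size,
\begin{gather}
\Var\tr(U^\top\wh\Gamma_j)\leq C\|U\|_{\sf F}^2/n_j,\qquad \Var\tr(U^\top\wh\Omega_j)\leq C\|U\|_{\sf F}^2/n_j,\label{eq:var}\\
\|\E\wh\Gamma_j-\Gamma\|+\|\E\wh\Omega_j-A\Gamma\|\leq C\{L(n_j/T)^s+\rho^n\}.\label{eq:bias}
\end{gather}
\end{lemma}

\begin{proof}
Put $\Phi_{t,i}=A_t\cdots A_{t-i+1}$. Stack the observations used by the block as $\Psi u$. The $(t,t-i)$ block of $\Psi$ is $\Phi_{t,i}\Sigma_{t-i}^{1/2}$ or zero, and $\Sigma_t\preceq\kappa I$. Hence $\|\Psi\|\leq c_0\sqrt\kappa/(1-\rho)$. Each trace in \eqref{eq:var} equals $u^\top\Psi^\top{\bf U}\Psi u$ for a matrix with $\|{\bf U}\|_{\sf F}^2=\|U\|_{\sf F}^2/n_j$. By Assumption \ref{ass:1}(i), its variance is at most $c_0\|\Psi^\top{\bf U}\Psi\|_{\sf F}^2$. This proves \eqref{eq:var}.

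Telescoping gives $\|\Phi_{t,i}-\Phi_{t',i}\|\leq ic_0^2\rho^{i-1}L(|t-t'|/T)^s$. As $\Gamma_t=\sum_{i\geq0}\Phi_{t,i}\Sigma_{t-i}\Phi_{t,i}^\top$, we obtain $\|\Gamma_t-\Gamma_{t'}\|\leq CL(|t-t'|/T)^s$. All dates in block $j$ lie within $Cn_j$ of $T$, and $\E[Y_tY_{t-1}^\top]=A_t\Gamma_{t-1}$. Together with \eqref{eq:dec}, this proves \eqref{eq:bias}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:up}]
\emph{Step 1: the fits on ${\cal I}_0$.} Define $\wh Q$ and $\wh v$ by replacing $\Gamma$ and $A\Gamma$ with $\wh\Gamma_0$ and $\wh\Omega_0$. Since $\|E_b^\top E_a\|_{\sf F}\leq q$, each of their entries has variance at most $C/n$. Lemma \ref{lem:mom} gives
\[
\wh\eta:=\|\wh Q-Q\|+\|\wh v-v\|=O_P(\eta).
\]
Suppose that $\wh\eta\leq1/2$. The compression of $\wh Q$ to any subspace then has eigenvalues at least $1/2$, so the normal equations give
\[
|\wh A-A_\cV|+\max_m|\wh B_m-B_m|\leq C\wh\eta .
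\]
Now $\wh\xi_\avg^{1/2}$ is the distance, in the norm defined by $\wh Q$, from $\wh A$ to the convex hull of the $\wh B_m$. This norm is within a factor $1\pm\wh\eta$ of $|\cdot|_\Gamma$, and all these matrices are bounded in $|\cdot|$. Therefore, with $d=|A-\wh A|_\Gamma$,
\begin{equation}\label{eq:pilot}
\wh\xi_\avg^{1/2}=\xi_\avg^{1/2}+O_P(\eta),\qquad d^2=\xi_\mis+O_P(\eta^2).
\end{equation}
The same argument applies to the decoupled moments.

\emph{Step 2: decoupling.} All block moments have Frobenius norm $O_P(N)$. By \eqref{eq:dec}, they differ from their decoupled versions by $O_P(N\rho^n)$. On $\{\wh Q\succeq I/2\}$, the vector $\wh Q^{-1}\wh v$ is a Lipschitz function of such moments, with a constant polynomial in $N$. Capping singular values is the Frobenius projection onto a convex set, so it is $1$-Lipschitz. Finally, \eqref{eq:est} is a polynomial of fixed degree in $\wh A$, $\wt A$ and the moments. Decoupling thus changes $\wh\xi_\mis$ by $O_P(N^C\rho^n)=o_P(\eta^2)$. From now on we use the decoupled moments and condition on block $0$, restricting attention to the event $d\leq C$, whose probability tends to one.

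\emph{Step 3: the cap.} Write $\wh A=\sum_{i\leq q}\sigma_ia_ib_i^\top$ for the singular value decomposition. Then $qd^2=\sum_if_i(\sigma_i)$, where $f_i(x)=\|\Gamma^{1/2}(A^\top a_i-xb_i)\|^2$. The minimizer of the convex quadratic $f_i$ is at most $\|\Gamma^{1/2}A^\top a_i\|/\|\Gamma^{1/2}b_i\|\leq\sqrt\kappa$. Lowering $\sigma_i$ to $\sqrt\kappa$ therefore cannot increase $f_i$. Hence $D=A-\wt A$ satisfies
\[
|D|_\Gamma\leq d,\qquad \|D\|\leq2\sqrt\kappa .
\]
As $\|\wt A\|\leq\sqrt\kappa$, Lemma \ref{lem:mom} gives, for $j=1,2$,
\begin{equation}\label{eq:C}
\|\E\wh C_j-D\Gamma\|\leq C\eta,\qquad \Var\tr(U^\top\wh C_j)\leq C\|U\|_{\sf F}^2/n .
\end{equation}
Take $U=\wh A-\wt A$, so that $|U|\leq2d$ and $A-\wh A=D-U$. By \eqref{eq:var}, \eqref{eq:bias} and \eqref{eq:C},
\begin{equation}\label{eq:cap}
\LS_1(\wh A)-\LS_1(\wt A)=q^{-1}\tr(U\wh\Gamma_1U^\top-2\wh C_1U^\top)=d^2-|D|_\Gamma^2+O_P(\eta d).
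\end{equation}

\emph{Step 4: the polynomial term.} Let $F_j$ be the $j$-th trace in \eqref{eq:est}. Independence, \eqref{eq:bias} and \eqref{eq:C} give
\[
\frac1q\sum_jp_j\E F_j=\frac1q\tr\{D\Gamma p(\Gamma)\Gamma D^\top\}+O\big(L(\bar n/T)^sd^2+\eta d+\eta^2\big).
\]
Since $\|I-\Gamma p(\Gamma)\|\leq e_k$, the leading term differs from $|D|_\Gamma^2$ by at most $e_k|D|_\Gamma^2\leq e_kd^2$.

We next bound the variance. Let $X$ be $\wh\Gamma_i$ or $\wh C_i$. It has $N$ columns and $\|\E X\|\leq C$. Applying \eqref{eq:var} or \eqref{eq:C} to each entry of $UX$ gives
\begin{equation}\label{eq:mult}
\E\|UX\|_{\sf F}^2\leq C(1+N/n_i)\|U\|_{\sf F}^2 .
\end{equation}
Similarly, $\E\|\wh C_i\|_{\sf F}^2\leq Cq\omega$ with $\omega=(d+\eta)^2+N/n$. Put $\bar r=1+N/\bar n$. By the Efron--Stein inequality, $\Var F_j$ is at most the sum, over blocks, of the expected variance given all the other blocks. By \eqref{eq:C} and \eqref{eq:mult}, blocks $1$ and $2$ each contribute at most $C\bar r^jq\omega/n$. By cyclicity of the trace, a long block contributes at most
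\[
\frac{C}{\bar n}\,\bar r^{j-1}\,\E\|\wh C_2^\top\wh C_1\|_{\sf F}^2\leq\frac{C}{\bar n}\,\bar r^{j-1}\Big(1+\frac Nn\Big)q\omega\leq\frac{C\bar r^jq\omega}{n},
\]
because $n\leq\bar n$. Thus
\[
\Var(F_j/q)\leq C\zeta^2+C\bar r^{k-1}(d+\eta)^2/(qn).
\]
If $n\leq N$, the last term is at most $C\zeta^2$. If $n>N$, then $\bar r\leq2$ and it is at most $C\eta^2(d+\eta)^2$. Combining these bounds with \eqref{eq:cap}, we obtain
\[
|\wh\xi_\mis-d^2|\leq e_kd^2+O_P\big(L(\bar n/T)^sd^2+\eta d+\eta^2+\zeta\big).
\]
The proposition now follows from \eqref{eq:pilot}.
\end{proof}

\subsection{A total variation bound}

Fix integers $k\geq1$ and $H\geq0$, and positive definite matrices $\Lambda_1,\ldots,\Lambda_{m_0}$ indexed by the \emph{depths} $0,\ldots,H$. A \emph{chain of type $l$} is a centered Gaussian vector $(x^0,\ldots,x^H)$ with $x^g\in\mathbb R^{T'}$ and $\E[x^gx^{g'\top}]=\Lambda_l(g,g')I$. Take the following objects, all independent:
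\begin{itemize}
\item for each type $l$, \emph{active} chains $x_{1,l},\ldots,x_{q_0,l}$ and $\nu$ \emph{passive} chains;
\item at each depth, at least $(k+1)\nu$ standard Gaussian vectors in $\mathbb R^{T'}$, called \emph{fillers};
\item standard Gaussian vectors $\varepsilon_1,\ldots,\varepsilon_{q_0}\in\mathbb R^{T'}$.
\end{itemize}
Let $G_g$ be the sum of $xx^\top$ over all chain components and fillers at depth $g$. Let $D$ be diagonal with $\|D\|\leq1/2$. For $w\in[0,\infty)^{m_0}$ with $\mu(w):=\sum_lw_l\Lambda_l(0,0)\leq1$, put
\[
z_i=D\sum_l\sqrt{w_l}\,x_{i,l}^0+\{I-\mu(w)D^2\}^{1/2}\varepsilon_i,
\]
and let $\Pb_w$ be the law of $(G_0,\ldots,G_H,z_1,\ldots,z_{q_0})$.

\begin{lemma}\label{lem:tv}
Suppose that $\nu\geq2T'+6$, and that two such vectors $w^-,w^+$ satisfy
\begin{equation}\label{eq:match}
\sum_l(w_l^+-w_l^-)\,\Lambda_l(0,g_1)\Lambda_l(g_1,g_2)\cdots\Lambda_l(g_j,0)=0
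\end{equation}
for all $1\leq j\leq k$ and all depths $g_1,\ldots,g_j$. Then
\[
d_{\rm TV}(\Pb_{w^-},\Pb_{w^+})\leq C'\tr(D^2)\,(q_0/\nu)^{1/2}(T'/\nu)^{k/2},
\]
where $C'$ depends only on $k$, the $\Lambda_l$ and $w^\pm$.
\end{lemma}

\begin{proof}
\emph{Step 1: the characteristic function.} For symmetric $\Theta_0,\ldots,\Theta_H$ and vectors $\phi_i$, let
\[
\chi=\exp\Big\{\ii\sum_g\tr(\Theta_gG_g)+\ii\sum_i\phi_i^\top z_i\Big\}.
\]
Let $\Theta$ be block diagonal with blocks $\Theta_g$. Identify $\Lambda_l$ with $\Lambda_l\otimes I$, and put $R_l=(\Lambda_l^{-1}-2\ii\Theta)^{-1}$. For a chain $x$ of type $l$, Gaussian integration gives
\begin{equation}\label{eq:gauss}
\E e^{\ii x^\top\Theta x+\ii a^\top x}=e^{-a^\top R_la/2}\,\E e^{\ii x^\top\Theta x},\qquad \E[xx^\top e^{\ii x^\top\Theta x}]=R_l\,\E e^{\ii x^\top\Theta x}.
\end{equation}
Put $F=D(\sum_i\phi_i\phi_i^\top)D$, and write $[\cdot]_{gg'}$ for a $T'\times T'$ block. The first identity yields
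\[
\E_w\chi=\psi(\Theta)\exp\Big\{-\frac12\sum_i\|\phi_i\|^2-\frac12\sum_lw_l\tr\big([R_l-\Lambda_l]_{00}F\big)\Big\},
\]
where $\psi$ does not depend on $w$. Iterating $R_l=\Lambda_l+2\ii\Lambda_l\Theta R_l$ gives
\[
R_l-\Lambda_l=\sum_{j=1}^k(2\ii\Lambda_l\Theta)^j\Lambda_l+(2\ii\Lambda_l\Theta)^{k+1}R_l .
\]
Differentiate along $w(\theta)=(1-\theta)w^-+\theta w^+$. By \eqref{eq:match}, the first $k$ terms cancel, so
\begin{equation}\label{eq:deriv}
\partial_\theta\E\chi=-\ii^{k+1}(\E\chi)\sum_{l,\,g_1,\ldots,g_{k+1}}a_{l,{\bf g}}\tr\big(\Theta_{g_1}\cdots\Theta_{g_{k+1}}[R_l]_{g_{k+1}0}F\big),
\end{equation}
where $a_{l,{\bf g}}=2^k(w_l^+-w_l^-)\Lambda_l(0,g_1)\cdots\Lambda_l(g_k,g_{k+1})$.

\emph{Step 2: a score.} We represent each factor in \eqref{eq:deriv} by a separate independent random matrix. Distributing derivatives over independent summands is a familiar device for Fisher information \citep[see, e.g.,][]{BCG14}.

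From disjoint sets of $\nu$ fillers at depth $g$, form Wishart matrices $V_{g,1},\ldots,V_{g,k+1}$, and put
\[
U_{g,j}=\tfrac12\{I-(\nu-T'-1)V_{g,j}^{-1}\}.
\]
This is minus the gradient of the log Wishart density. That density, extended by zero, is continuously differentiable. Integration by parts \citep{Ha79} gives
\[
\E[U_{g,j}e^{\ii\tr(\Theta_gV_{g,j})}]=\ii\Theta_g\,\E e^{\ii\tr(\Theta_gV_{g,j})}.
\]
Let $X_{l,g}$ be the average of $x^gx^{0\top}$ over the passive chains of type $l$. With $\wt D=D\{I-\mu(w(\theta))D^2\}^{-1/2}$, define
\[
\Upsilon=\wt D\sum_i(\varepsilon_i\varepsilon_i^\top-I)\wt D,\qquad \Xi_\theta=\sum_{l,{\bf g}}a_{l,{\bf g}}\tr\big(U_{g_1,1}\cdots U_{g_{k+1},k+1}X_{l,g_{k+1}}\Upsilon\big).
\]
The matrices in each trace are independent, and $\chi$ factorizes over the underlying independent vectors. In $\E[\Xi_\theta\chi]$, the matrix $U_{g,j}$ therefore contributes $\ii\Theta_g$. By \eqref{eq:gauss}, $X_{l,g}$ contributes $[R_l]_{g0}$. Finally, $\Upsilon$ contributes $-F$, since $\E[(\varepsilon\varepsilon^\top-I)e^{\ii a^\top\varepsilon}]=-aa^\top\E e^{\ii a^\top\varepsilon}$. Comparison with \eqref{eq:deriv} shows that $\E[\Xi_\theta\chi]=\partial_\theta\E\chi$.

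Finite signed measures are determined by their Fourier transforms. Hence, for every Borel set ${\cal B}$,
\[
\Pb_{w^+}({\cal B})-\Pb_{w^-}({\cal B})=\int_0^1\E_{w(\theta)}\big[\Xi_\theta\,1\{(G,z)\in{\cal B}\}\big]\,d\theta .
\]
It remains to bound $\E\Xi_\theta^2$ uniformly in $\theta$.

\emph{Step 3: the size of the score.} Put $f=\nu-T'$. For a Wishart matrix $V$ with identity scale and $f>3$, we have $\E V^{-1}=I/(f-1)$ and
\[
{\rm Cov}\big(V^{-1}_{ab},V^{-1}_{a'b'}\big)=\frac{2\delta_{ab}\delta_{a'b'}+(f-1)(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})}{f(f-1)^2(f-3)},
\]
where $\delta_{ab}$ is the Kronecker symbol \citep{vR88}. Here $f-3\geq\nu/2$. For any non-random $B$, using $(\tr B)^2\leq T'\|B\|_{\sf F}^2$, we get
\[
\E\{\tr(U_{g,j}B)\}^2\leq\frac{(\nu-1)\|B\|_{\sf F}^2}{2f(f-3)}\leq\frac2\nu\|B\|_{\sf F}^2,\qquad \E\|U_{g,j}B\|_{\sf F}^2\leq\frac{2T'}\nu\|B\|_{\sf F}^2 .
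\]
The second bound follows by applying the first to each entry. Direct calculation gives
\[
\E[X_{l,g}^\top X_{l,g}]=\big\{(1+\nu^{-1})\Lambda_l(g,0)^2+\Lambda_l(g,g)\Lambda_l(0,0)T'/\nu\big\}I
\]
and $\E\|\Upsilon\|_{\sf F}^2\leq2q_0(\tr\wt D^2)^2\leq4q_0(\tr D^2)^2$. Integrating out the independent factors from left to right, each trace in $\Xi_\theta$ has second moment at most a constant times $\nu^{-1}(T'/\nu)^kq_0(\tr D^2)^2$. The number of traces is fixed, so the lemma follows.
\end{proof}

\subsection{Least favorable VARs}\label{app:con}

We now embed Lemma \ref{lem:tv} in model \eqref{eq:model}, assuming that $T\ll N$. A type is specified by variances $\gamma_0,\ldots,\gamma_H\in[1,\kappa]$, with $\gamma_g\leq1+\rho^2$ for $g<H$. Its chain is generated from independent standard Gaussian shocks $u_t^g$ by
\[
x_t^H=\gamma_H^{1/2}u_t^H,\qquad x_t^g=\{(\gamma_g-1)/\gamma_{g+1}\}^{1/2}x_{t-1}^{g+1}+u_t^g\quad(g<H).
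\]
The aligned vectors $(x_{t-1}^0,x_{t-2}^1,\ldots,x_{t-1-H}^H)$ are independent over $t$, with covariance
\begin{equation}\label{eq:Lam}
\Lambda(g,g')=(\gamma_g\gamma_{g'})^{1/2}\prod_{g\leq h<g'}(1-1/\gamma_h)^{1/2},\qquad g\leq g'.
\end{equation}
Given $m_0$ types, set
\[
q_0=\Big\lceil\frac{q}{4m_0(H+1)}\Big\rceil,\qquad \nu=\Big\lfloor\frac{N}{4(m_0+k+1)(H+1)}\Big\rfloor,\qquad N_0=\Big\lfloor\frac{N-q_0}{H+1}\Big\rfloor .
\]
Choose $q_0$ target nodes as \emph{responders}. Assign $N_0$ of the other nodes to each depth, and let any remaining nodes be standard Gaussian white noise. At each depth, $m_0(q_0+\nu)$ coordinates carry the chains and the others are white-noise fillers. For large $N$ there are at least $(k+1)\nu$ fillers per depth. For $0<c\leq\min(\rho,1/2)$, let
\begin{equation}\label{eq:ct}
c_t=\Big(c-\frac L4\Big(\frac{T+1-t}T\Big)^s\Big)_+ ,
\end{equation}
and let the responders follow
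\[
z_{it}=c_t\sum_l\sqrt{w_l}\,x_{i,l,t-1}^0+\{1-\mu(w)c_t^2\}^{1/2}\varepsilon_{it}.
\]
Finally, rotate the $N_0$ coordinates at depth $g$ by a time-invariant orthogonal matrix $O_g$. Independent Haar-distributed $O_0,\ldots,O_H$ define a prior $\pi_w$ on Gaussian VARs. We record three properties.

\smallskip\noindent\emph{(P1) The prior is supported on $\cP$.} Before rotation, the coordinates at a given date are independent, with variances in $[1,\kappa]$. The nonzero blocks of $A_t$ occupy disjoint rows and columns. Each has norm at most $\rho$, since $\sum_lw_l\leq\mu(w)\leq1$. Also,
\[
\|A_t-A_{t'}\|+\|\Sigma_t-\Sigma_{t'}\|\leq2|c_t-c_{t'}|\leq L(|t-t'|/T)^s.
\]
If $\gamma_H=1$ for every type, the errors at each depth have identity covariance, and the prior is supported on $\cP_0$.

\smallskip\noindent\emph{(P2) The observed layers explain almost nothing.} The quantity $qv_a$ is a sum of $H+1$ terms of the form $\tr(O_g^\top B)$, where $B$ is independent of $O_g$ and $\|B\|_{\sf F}^2\leq\kappa^2\|A_{T+1}\|^2q$. Given $B$, such a term has second moment $\|B\|_{\sf F}^2/N_0$. By \eqref{eq:sand}, under $\pi_w$,
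\[
0\leq|A|_\Gamma^2-\xi=O_P\big(K\|A_{T+1}\|^2/N\big).
\]

\smallskip\noindent\emph{(P3) Matched priors are indistinguishable.} Take $T'=T+H+1$ and $D={\rm diag}(c_1,\ldots,c_T,0,\ldots,0)$. Apart from the ancillary leftover nodes, the sample is a function of the responses and of the rotated, aligned $T'\times N_0$ data matrices at the various depths. Given all the unrotated variables, the law of each rotated matrix depends only on its Gram matrix $G_g$. The mixture law of the sample is therefore obtained from $\Pb_w$ through a Markov kernel free of $w$. If $w^\pm$ satisfy \eqref{eq:match}, Lemma \ref{lem:tv} bounds the total variation distance between the two mixtures by
\begin{equation}\label{eq:tv}
C\Big(\sum_{t=1}^Tc_t^2\Big)(q/N)^{1/2}(T/N)^{k/2}.
\end{equation}
At most $T\min\{1,(4c/L)^{1/s}\}$ of $c_1,\ldots,c_T$ are nonzero. Consequently,
\begin{equation}\label{eq:energy}
\sum_{t=1}^Tc_t^2\leq C\delta n_*\qquad\text{whenever }c^2\leq C\delta .
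\end{equation}

\subsection{Proofs of the main results}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
(i) We have $\delta n_*\geq S\to\infty$. Substituting $\delta\geq1/n_*$ in \eqref{eq:S} gives $n_*\geq T^{2s/(2s+1)}/C$, so that $\log N=o(n_*)$. Take $n=\lfloor hn_*\rfloor$ and $\bar n=\lfloor hT\rfloor$. If $h\to0$ slowly enough, then $\log N=o(n)$ and
\[
\frac{\eta^2}\delta\leq C\Big(h^{2s}+\frac{K^2}{h\delta n_*}\Big)\to0,\qquad \frac\zeta\delta\leq Ch^{-(k+1)/2}\frac{r^{(k-1)/2}}S\to0 .
\]
Proposition \ref{prop:up} gives $|\wh\xi_k/\xi-1|\leq e_k+o_P(1)$ uniformly over $\cP(\delta)$.

(ii) Use Section \ref{app:con} with $H=0$ and $k+1$ types. Their variances are the points $1=\lambda_0<\cdots<\lambda_k=\kappa$ at which $1-\lambda_lp(\lambda_l)=(-1)^le_k$. Lagrange interpolation gives, for every polynomial $f$ of degree at most $k$,
\[
f(0)=\sum_l\alpha_lf(\lambda_l),\qquad \alpha_l=\prod_{j\neq l}\frac{\lambda_j}{\lambda_j-\lambda_l},
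\]
and $\alpha_l$ has sign $(-1)^l$. Taking $f(x)=1$, $f(x)=x^j$ and $f(x)=1-xp(x)$, we obtain
\[
\sum_l\alpha_l=1,\qquad \sum_l\alpha_l\lambda_l^j=0\quad(1\leq j\leq k),\qquad e_k\sum_l|\alpha_l|=1 .
\]
Put $w_l^\pm=e_k\max(\pm\alpha_l,0)/\lambda_l$. Then $\mu(w^\pm)=(1\pm e_k)/2$. Moreover, $\sum_l(w_l^+-w_l^-)\lambda_l^{j+1}=0$ for $1\leq j\leq k$, which is \eqref{eq:match}.

Let $b=2\delta/(1-e_k)$ and $c^2=2bq/q_0$. Then $c^2\leq C\delta$, and $c\leq\min(\rho,1/2)$ if $\delta_0$ is small. Under $\pi_{w^\pm}$, we have
\[
|A|_\Gamma^2=(q_0/q)c^2\mu(w^\pm)=b(1\pm e_k),\qquad \|A_{T+1}\|\leq c .
\]
By (P2), $\xi/b\to1\pm e_k$ in probability. Together with (P1), this shows that both priors give $\cP(\delta)$ a probability tending to one. By \eqref{eq:tv} and \eqref{eq:energy}, the two mixtures are at total variation distance at most $CSr^{-k/2}\to0$.

Suppose that $|\wt\xi/\xi-1|\leq e_k-\epsilon$. Outside events of vanishing prior probability, this implies $\wt\xi>b(1-e_k^2)$ under $\pi_{w^+}$ and $\wt\xi<b(1-e_k^2)$ under $\pi_{w^-}$. The two error probabilities of any test between the mixtures sum to at least $1-o(1)$. This proves (ii).

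Finally, $r^{(k-1)/2}\ll S\ll r^{k/2}$ forces $r\to\infty$, so both parts apply in that range.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:reg}]
Write $z_t=\beta^\top x_t+\varepsilon_t$ and $Y_t=(z_t,x_{t+1}^\top)^\top$. This is a VAR with $N=p+1$ and $L=0$. Its transition matrix has square zero and norm $\|\beta\|\leq1$. Assumption \ref{ass:1} holds with $c_0=3$, $\rho=1/2$ and $s=1$. Take the first node as the target and the zero matrix as the only layer, so that \eqref{eq:xi} is the explained variance. Here $S\asymp T/\sqrt p$ and $r\asymp p/T$, and the stated range is step $k$.

A sample of $T$ pairs contains $Y_1,\ldots,Y_{T-1}$, which gives the upper bound. For $q=1$ and $L=0$, the least favorable processes above are regressions of the stated form. A sample $Y_1,\ldots,Y_{T+1}$ from them contains $T$ pairs, which gives the lower bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:test}]
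(i) Choose the windows as in the proof of Theorem \ref{thm:main}(i), with $k=1$. By Proposition \ref{prop:up}, $\wh\xi_1=o_P(\delta)$ uniformly when $\xi=0$, and $\wh\xi_1\geq\{1-e_1-o_P(1)\}\xi$ uniformly when $\xi\geq\delta$.

(ii) Take $q_0=\lceil q/2\rceil$ target nodes as responders. Let the other $N_1=N-q_0$ nodes form standard Gaussian white noise $x_t$. With $c^2=4\delta$, $c_t$ as in \eqref{eq:ct} and $\sigma^2=(1+\kappa)/2$, put
\[
z_t=c_t\Pi x_{t-1}+(\sigma^2-c_t^2)^{1/2}\varepsilon_t ,
\]
where $\Pi$ has independent $N(0,1/N_1)$ entries. With probability tending to one, $\|\Pi\|\leq3$, and for small $\delta_0$ the process then lies in $\cP_0$. We have $|A|_\Gamma^2=c^2\|\Pi\|_{\sf F}^2/q$ and $\E\|v\|^2\leq Kc^2/(qN_1)$. By \eqref{eq:sand},
\begin{equation}\label{eq:xiG}
\xi=(c^2q_0/q)\{1+o_P(1)\},
\end{equation}
so $\xi\geq\delta$ with probability tending to one. The null process is obtained by setting $c_t\equiv0$, and it has $\xi=0$.

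Let $X$ have rows $x_0^\top,\ldots,x_{T-1}^\top$, and put $D={\rm diag}(c_1,\ldots,c_T)$. Given the $x_t$, the responder paths are independent $N(0,\sigma^2I+B)$ vectors under the mixture, where
\[
B=D(N_1^{-1}XX^\top-I)D\succeq-I/4 .
\]
Under the null they are $N(0,\sigma^2I)$. Since $x-\log(1+x)\leq x^2$ for $x\geq-1/2$, the Kullback--Leibler divergence of the mixture from the null is at most
\[
\frac{q_0}2\,\E\|B\|_{\sf F}^2\leq\frac{q_0}{N_1}\Big(\sum_{t=1}^Tc_t^2\Big)^2\leq CS^2\to0,
\]
by \eqref{eq:energy}. Pinsker's inequality proves (ii).

(iii) Use the same prior, and let $P$ project onto the orthogonal complement of $x_0,\ldots,x_{T-1}$. Given $x_0$ and the sample, $\Pi P$ consists of $q_0(N_1-T)$ independent $N(0,1/N_1)$ coordinates. Let $\check A_1$ be the block of $\check A$ that corresponds to $c\Pi$. As $\Gamma\succeq I$,
\[
q|A-\check A|_\Gamma^2\geq\|(c\Pi-\check A_1)P\|_{\sf F}^2 .
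\]
A noncentral chi-squared variable is stochastically larger than a central one. The right side is therefore at least $c^2q_0\{1-o_P(1)\}$. Comparison with \eqref{eq:xiG} proves (iii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:cons}]
Clearly (a) implies (b). Suppose that (c) holds, so that $N\leq T^{1+o(1)}$, and take $n=\bar n=\lfloor T/\log T\rfloor$. For each fixed $k$, we have $\eta\to0$ and $\zeta\leq T^{-1/2+o(1)}$. Proposition \ref{prop:up} and \eqref{eq:sand} give $|\wh\xi_k-\xi|\leq\kappa e_k+o_P(1)$ uniformly over $\cP$. Since $e_k\to0$, letting $k\to\infty$ slowly enough gives (a).

Now suppose that (c) fails. Along a subsequence, $N\geq T^{1+a}$ for some $a>0$. Fix $k>2/a$, and use Section \ref{app:con} with $H=k$, $\gamma_H=1$ and the constant sequence $c_t\equiv c=\min(\rho,1/2)$. By (P1), all the resulting processes are stationary members of $\cP_0$. We need types and weights that satisfy \eqref{eq:match} with $\mu(w^+)\neq\mu(w^-)$.

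The $2k+1$ functions $1$, $\gamma^j$ and $(1-1/\gamma)^j$, $1\leq j\leq k$, are linearly independent on $[1,\min(\kappa,1+\rho^2)]$. Hence there is a finitely supported signed measure $\lambda$ on this interval with
\begin{equation}\label{eq:fun}
\int d\lambda=1,\qquad \int\gamma^jd\lambda=\int(1-1/\gamma)^jd\lambda=0\quad(1\leq j\leq k).
\end{equation}
Let the types be the atoms $(\gamma_{l0},\ldots,\gamma_{l,H-1})$ of $\lambda^{\otimes H}$, with masses $\alpha_l$. Put
\[
w_l^\pm=b\max(\pm\alpha_l,0)/\gamma_{l0},\qquad b=\Big(\sum_l|\alpha_l|\Big)^{-1}.
\]
Then $\mu(w^\pm)\leq1$ and $\mu(w^+)-\mu(w^-)=b>0$.

Consider a closed walk $0,g_1,\ldots,g_j,0$ with $1\leq j\leq k$. Let $i_h$ be the number of $g_1,\ldots,g_j$ equal to $h$. Let $2j_h$ be the number of steps that cross between depths $h$ and $h+1$. Both $i_h$ and $j_h$ are at most $k$. By \eqref{eq:Lam}, the left side of \eqref{eq:match} equals
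\[
b\prod_{h=0}^{H-1}\int\gamma^{i_h}(1-1/\gamma)^{j_h}\,d\lambda(\gamma).
\]
If the greatest depth $h$ of the walk is less than $H$, then $j_h=0$ and $i_h\geq1$, so that factor vanishes by \eqref{eq:fun}. If the walk reaches $H$, then $j_h\geq1$ for all $h<H$, while $\sum_{h<H}i_h\leq k-1<H$. Some $h<H$ then has $i_h=0$, and its factor vanishes. This proves \eqref{eq:match}. By \eqref{eq:tv}, the two mixtures are at total variation distance at most $CT^{1-ak/2}\to0$.

Finally, $|A|_\Gamma^2$ is the average of $(\Gamma-\Sigma_{T+1})_{ii}$ over the target nodes. The responders contribute $(q_0/q)c^2\mu(w)$ to this average. Every other nonzero term is a diagonal entry of a bounded diagonal matrix conjugated by a Haar rotation. Such an entry does not depend on $w$ and has variance $O(1/N)$. By (P2), under $\pi_{w^\pm}$,
\[
\xi=b_T+(q_0/q)c^2\mu(w^\pm)+o_P(1)
\]
for a common non-random $b_T$. The two centers differ by at least $bc^2/\{4m_0(H+1)\}$, which is a positive constant. An estimator as in (b) would separate the two mixtures, which is impossible. Hence (b) implies (c).
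\end{proof}

\end{document}
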